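# Capacity of bacterial cables with CSI at the decoder: the value of CSI at the encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi and Mitra modeled a bacterial cable as an electron queue of size $N$ with a clogging Poisson input. They found its capacity when both terminals have full causal channel state information (CSI). This paper determines how much the encoder's CSI can be worth when the decoder keeps full CSI. For a fixed ratio $\rho\in(0,1)$ of minimum to maximum input intensity, the largest multiplicative gain over all cables is $\gamma(\rho)N+O(1)$, with $\gamma$ explicit. The lower bound holds against all codes. If the output intensity is non-decreasing in the state, i.i.d. codebooks achieve more than half of the full-CSI capacity. A family of three-state cables with $\rho\to0$ shows that this fraction is sharp for i.i.d. codebooks: the i.i.d. rate and the capacities without and with encoder CSI tend to the proportions $1:1+e^{-1/e}:2$. On every cable, one suitably chosen bit of the current state lets the encoder achieve more than a third of the full-CSI capacity. Finally, encoder CSI is useless exactly when the output intensity is proportional to the fraction of input electrons rejected.

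## I. Introduction

Some bacteria form cables that carry electrons over centimeters, from a donor at one end to an acceptor at the other [2], [3]. Modulating the supply of electrons turns such a cable into a communication channel. The channel has memory, because electrons sent now can clog the cable later. Michelusi and Mitra [1] described it as a queue with states $0,\dots,N$ and computed its capacity $C^*$ under full causal CSI. In their numerical example, the optimal policy gains about 9% over the myopic policy, which ignores the state. They took this as evidence for the importance of CSI, and asked for schemes that need only part of it.

In this paper, we ask how far that gain can be pushed. The myopic policy is only one way to signal without CSI. The proper benchmark is the capacity $C_D$ with CSI at the decoder alone, which allows codebooks with arbitrary memory. The decoder has full CSI throughout.

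We obtain four results.

1. For fixed $\rho=\lambda_{\min}/\lambda_{\max}$, the supremum of $C^*/C_D$ over all cables allowed in [1] is $\gamma(\rho)N+O(1)$. The cables that give the lower bound are slow to drain once completely full.
2. If the output intensity is non-decreasing, then $C^*<2C_{\rm iid}$, where $C_{\rm iid}$ is the best rate of i.i.d. codebooks. For a family of such cables with $\rho\to0$, we compute the limits of $C_{\rm iid}$, $C_D$ and $C^*$. They show that the constant 2 is sharp, and that codebook memory alone can gain 69%.
3. On every cable, an encoder that pauses one codebook according to one bit of the state can achieve more than $C^*/3$. The best guarantee for this scheme tends to $C^*/2$ as $\rho\to0$.
4. We characterize the cables with $C_D=C^*$.

For the static Poisson channel, feedback does not increase capacity [4], [5]. In our setting the decoder's observation is the state, so encoder CSI amounts to feedback. In discrete time, the feedback capacity of such channels is given in [6], and classes for which feedback is useless are found in [7], [8]. Those two papers ask whether the optimal output process can be produced without feedback. Our fourth result follows the same idea in continuous time.

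The closest work is by Thomas and Eckford, on receptor channels. They showed that i.i.d. inputs are optimal when only one transition depends on the input [9], [11], and for independent identical receptors as the slot length vanishes [10]. They also gave an example in which i.i.d. inputs earn an arbitrarily small fraction of the feedback rate, and left its capacity without feedback open [9]. A gap to the i.i.d. rate does not imply a gap to $C_D$. Our converses cover every code.

Comparing $C^*$ with $C_{\rm iid}$ is also a problem of dynamic versus static pricing. A static price earns at least $15/19$ of the optimum in the Erlang loss system [12], [13]. A static price with a cutoff earns at least half in a multi-server queue [14]. In those models, demand does not depend on the state, the service rates have a fixed form, and arrivals can be shut off. A cable need have none of these properties.

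Section II sets up the model, Section III states the results, and Section IV evaluates them. Section V concludes. The proofs are in the Appendices.

## II. System model

### A. Bacterial cable model

We use the model of [1], with $N=S_{\max}$. Information is measured in nats. The time unit is chosen so that the input intensity $\lambda(t)$ lies in $[\rho,1]$, where $0<\rho<1$. The state $S(t)\in\{0,\dots,N\}$ counts the electrons in the cable and starts at $0$ unless stated otherwise. In state $s$, an electron arrives at rate $A_s\lambda(t)$ and one departs at rate $\mu_s$. A *cable* is a pair $(A,\mu)$ satisfying the following condition from [1].

**Assumption 1.** $1=A_0\ge A_1\ge\dots\ge A_{N-1}>A_N=0$. Moreover, $\mu_0=0$ and $\mu_s>0$ for $s\ge1$.

Any term multiplied by $\mu_0$ or $A_N$ is taken to be zero.

A code without encoder CSI is a finite set of measurable waveforms $\lambda:[0,T]\to[\rho,1]$. The decoder observes the path of $S$, and hence all arrivals and departures. We denote by $C_D$ the supremum of the rates that such codes achieve with vanishing average error probability.

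### B. Information rates

Rapid binary signaling with mean intensity $x$ carries information at rate $A_sI(x)$ in state $s$ [1], where
$$I(x)=x\ln\frac1x-\kappa(1-x),\qquad \kappa=\frac{\rho}{1-\rho}\ln\frac1\rho. \tag{1}$$
The function $I$ vanishes at $\rho$ and $1$, and $I''\le-1$. Its maximizer is the myopic intensity $m=e^{\kappa-1}$. Let $J(x)=I(x)/x$ be the information per electron, and let $L=\ln(m/\rho)$. Then $\rho<\kappa<m<1$ and
$$I'(x)=\ln\frac mx,\qquad I(x)-xI'(x)=x-\kappa,\qquad \kappa=\rho(1+L). \tag{2}$$

A *policy* $\mathbf x=(x_0,\dots,x_{N-1})\in[\rho,1]^N$ assigns a mean intensity to each state. Its steady-state distribution $\pi=\pi^{\mathbf x}$ and its rate are given by
$$\pi_sA_sx_s=\pi_{s+1}\mu_{s+1},\qquad R(\mathbf x)=\sum_s\pi_sA_sI(x_s). \tag{3}$$
By [1, Proposition 4], the full-CSI capacity is $C^*=\max_{\mathbf x}R(\mathbf x)$.

We consider two restricted maxima of $R$:

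- $C_{\rm iid}$ is the maximum over constant policies. These correspond to i.i.d. codebooks.
- $C_1$ is the maximum over $x$ and over policies with values in $\{\rho,x\}$. The encoder sends its codeword in one set of states and sends $\rho$ in the others, so it needs only one bit of the current state.

We will often use the following consequence of (3). It holds for all positive $x_s$ and all real $v_s$:
$$\sum_s\pi_s\,(\mu_sv_{s-1}-A_sx_sv_s)=0. \tag{4}$$

## III. Capacity analysis

We begin with two standard tools. The first is the optimality equation behind the policy iteration algorithm of [1]. Let $H(d)=\max_{x\in[\rho,1]}\{I(x)-xd\}$.

**Proposition 1.** *There are $d_0,\dots,d_{N-1}\ge0$ such that*
$$A_sH(d_s)+\mu_sd_{s-1}=C^*,\qquad s=0,\dots,N. \tag{5}$$
*The maximizers $y_s=\max\{\rho,me^{-d_s}\}$ in $H(d_s)$ form an optimal policy. If $H(d_s)>0$, as holds for $s=0$, then $d_s=I'(y_s)$ and $H(d_s)=y_s-\kappa$.*

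*Proof.* See Appendix A. ∎

For the second, draw a random waveform $\lambda$ in advance and apply it to the cable. Let $\mathcal I_T$ be the mutual information between the waveform and the path of $S$ on $[0,T]$. Let $\hat\lambda(t)=\mathbb E[\lambda(t)\mid S(v),\,v<t]$ be the decoder's estimate of the input.

**Proposition 2.** *(a) We have*
$$\mathcal I_T\le\mathbb E\int_0^TA_{S(t)}I(\hat\lambda(t))\,dt, \tag{6}$$
*with equality if $\lambda$ takes only the values $\rho$ and $1$. Moreover,*
$$\mathcal I_T\le C^*T+\sum_sd_s-\frac12\,\mathbb E\int_0^TA_{S(t)}\big(\hat\lambda(t)-y_{S(t)}\big)^2dt. \tag{7}$$

*(b) $C_D\le\limsup_{T\to\infty}\sup\mathcal I_T/T$, where the supremum is over uniformly chosen codewords of a code. Conversely, for any $T$ and any random waveform, $C_D$ is at least the minimum of $\mathcal I_T/T$ over initial states.*

*(c) $C_{\rm iid}\le C_D\le C^*$.*

*Proof.* See Appendix A. ∎

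The estimate $\hat\lambda$ depends on the history of the cable even though $\lambda$ does not. A codebook with memory can therefore partly imitate a state-dependent policy, and a converse for $C_D$ must account for this.

### A. The largest gain from encoder CSI

Define
$$u(y)=\max\Big\{1,\ln\frac y\rho\Big\},\qquad \gamma(\rho)=\frac1L\max_{y\in[\rho,m]}\frac{e^{u(y)}J(y)}{u(y)}. \tag{8}$$

**Theorem 1.** *For every $\rho\in(0,1)$ and $N\ge2$,*
$$\gamma(\rho)\,(N-1-L)\ \le\ \sup\frac{C^*}{C_D}\ \le\ \sup\frac{C^*}{C_{\rm iid}}\ \le\ \gamma(\rho)\Big(N+2+\frac2L\Big),$$
*where the suprema are over all cables satisfying Assumption 1.*

*Proof.* See Appendices B and C. ∎

The lower bound comes from the cables
$$A_s=1,\quad \mu_s=\frac{s\rho}{\varepsilon}\quad(s<N),\qquad \mu_N=\frac{\rho\,\varepsilon^{N-1}}{c\,(N-1)!}, \tag{9}$$
with a suitable $c>0$ and $\varepsilon\to0$. Such a cable is nearly always empty or jammed in state $N$. An encoder with CSI signals while the cable is empty and backs off as soon as an electron enters. Without CSI, the mean intensity enters the jamming rate to the power $N$, so it must stay within $O(1/N)$ of $\rho$. These cables differ from an Erlang loss system only in the rate $\mu_N$.

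### B. Non-decreasing output intensity

The cables (9) drain slowly when full. Excluding this behavior removes the dependence on $N$.

**Theorem 2.** *If $\mu_1\le\dots\le\mu_N$, then $C^*<2C_{\rm iid}$, and hence $C^*<2C_D$.*

*Proof.* See Appendix D. ∎

To test this bound, fix $\alpha>0$. For a large real number $n$, let $N=2$ and
$$\rho=\frac{e^{-n}}{n^2},\qquad (A_0,A_1)=(e^n,e),\qquad(\mu_1,\mu_2)=\Big(\frac\alpha n,\,n\Big). \tag{10}$$
Dividing $A$ and $\mu$ by $e^n$ restores $A_0=1$ and divides every information rate by $e^n$. It does not affect their ratios.

**Theorem 3.** *For the cables (10), as $n\to\infty$,*
$$C_{\rm iid}\to\max\{\alpha,1\},\qquad C_D\to\alpha+e^{-\alpha/e},\qquad C^*\to\alpha+1.$$
*The limit of $C_D$ is achieved by two-state Markov inputs.*

*Proof.* See Appendix E. ∎

For $\alpha=1$ the limits are $1$, $1.69\ldots$ and $2$. Thus the constant in $C^*<2C_{\rm iid}$ cannot be lowered uniformly in $\rho$. For $\alpha=2$, the ratio $C^*/C_D$ tends to $1.21\ldots$.

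Memory helps because the two states operate on different time scales. The Markov input looks like rapid i.i.d. signaling from state 1. From state 0, its off periods look very long, and the next arrival marks the end of one with great precision.

### C. One bit of CSI

Let
$$\sigma=\frac{L(\kappa-\rho)}{I(\kappa)}=\frac{L^2}{(1+L)\,(L-\ln(1+L))}.$$
Strict concavity of $I$ gives $\sigma>1$. The inequality $L-\ln(1+L)>L^2/(2+2L)$ gives $\sigma<2$. Also, $\sigma\to1$ as $\rho\to0$.

**Theorem 4.** *Every cable satisfies $C^*\le(1+\sigma)C_1<3C_1$. As $\rho\to0$, the supremum of $C^*/C_1$ over all $N$ and all cables tends to $2$.*

*Proof.* See Appendix F. ∎

The set of states in which the encoder pauses depends on the cable, and need not be an interval.

### D. When encoder CSI is useless

**Theorem 5.** *$C_D=C^*$ if and only if $\mu_s=\mu_N(1-A_s)$ for every $s$. In that case $C_{\rm iid}=C^*$.*

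*Proof.* See Appendix G. ∎

The independent receptors of [10] are the case $A_s=1-s/N$. Necessity holds because a departure changes the state without changing the decoder's estimate of the input. That estimate therefore cannot track a non-constant policy.

## IV. Numerical Results

The table gives rounded values of the constants in Theorems 1 and 4.

| $\rho$ | 0.5 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| $\gamma(\rho)$ | 0.42 | 1.1 | 2.7 | 11 |
| $1+\sigma$ | 2.8 | 2.5 | 2.4 | 2.3 |

For example, with $N=1000$ and $\rho=0.1$, encoder CSI can multiply capacity by more than a thousand.

The example of [1, Section IV] with $A_{\min}=0$ behaves very differently. In the units of that paper, $N=1000$, $A_s=1-s/N$, and $\mu_s=0.6+0.8s/N$ for $s\ge1$. Its text does not list the input range. We assume that the myopic intensity satisfies $m\ge2$. This says that the myopic drift at $s=N/2$ is non-negative, in line with the report there that the myopic policy often keeps the cable more than half full.

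Choose $d>0$ with $H(d)=0.8d$, and let $x$ be the corresponding maximizer. Then
$$A_sH(d)+\mu_sd=1.4d-0.6d\,\mathbf 1\{s=0\}.$$
By (4), $C^*\le1.4d$, while the constant policy $x$ has rate $1.4d-0.6d\,\pi_0$.

In any time unit, $d=\ln(m/x)$ and $H(d)\le x$. Hence $x\ge0.8\ln(2/x)$, which forces $x>3/4$. It follows that $\pi_s/\pi_{s+1}<0.9$ for $s<50$, and so
$$\frac{C_{\rm iid}}{C^*}\ge1-\frac37\,(0.9)^{50}>0.997.$$
Under our assumption on $m$, almost all of the reported 9% gain is thus available without encoder CSI, by retuning one constant intensity.

## V. Conclusions

With CSI at the decoder, the largest gain from CSI at the encoder is $\gamma(\rho)N+O(1)$ for fixed $\rho$. The gain is below 2 when the output intensity is non-decreasing. On every cable, one well-chosen bit of the state brings the encoder within a factor 3 of $C^*$.

Two constants remain undetermined. For non-decreasing output intensity, the factor 2 is proved sharp only against i.i.d. codebooks, and we place the supremum of $C^*/C_D$ only between $1.21$ and $2$. The guarantee of Theorem 4 is proved sharp only as $\rho\to0$, and only for the policies that define $C_1$.

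## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* The function $H$ is a continuous, strictly decreasing bijection of $\mathbb R$. Replace $C^*$ in (5) by a variable $g$. The equations for $s<N$ determine $d_0,\dots,d_{N-1}$ in turn, as continuous decreasing functions of $g$. Hence some $g$ also satisfies the last equation, $\mu_Nd_{N-1}=g$. Averaging these equations under $\pi^{\mathbf x}$ and using (4) gives $R(\mathbf x)\le g$, with equality for the maximizers in $H(d_s)$. Thus $g=C^*>0$ and $d_{N-1}>0$.

Suppose that $d_{s-1}<0\le d_s$ for some $s$. Then $A_sH(0)\ge A_sH(d_s)>C^*$. For $j<s$, the inequality $d_j<0$ therefore implies $A_jH(d_j)>C^*$, and so $\mu_jd_{j-1}<0$. Descending to $j=0$ contradicts $\mu_0=0$. Hence every $d_s$ is non-negative. The remaining claims follow from (2), because $y_s=\rho$ would give $H(d_s)=-\rho d_s\le0$.

*Proposition 2(a).* Given the waveform, the likelihood of a path with arrival times $t_i$ is
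$$\prod_i\lambda(t_i)\,\exp\Big(-\int_0^TA_{S(t)}\lambda(t)\,dt\Big) \tag{11}$$
times a factor that does not involve $\lambda$. By the innovation theorem for point processes [15], the arrival intensity given only the past of $S$ is $A_S\hat\lambda$. The unconditional likelihood is therefore (11) with $\hat\lambda$ in place of $\lambda$. Taking the expected logarithm of the ratio gives
$$\mathcal I_T=\mathbb E\int_0^TA_S\,(\lambda\ln\lambda-\hat\lambda\ln\hat\lambda)\,dt.$$
On $[\rho,1]$ we have $\lambda\ln\lambda\le-\kappa(1-\lambda)$, with equality at the endpoints. This proves (6).

Since $I''\le-1$, equation (5) gives
$$A_sI(x)\le C^*+(A_sxd_s-\mu_sd_{s-1})-\tfrac12A_s(x-y_s)^2.$$
At $s=S(t)$ and $x=\hat\lambda(t)$, the middle term is the drift of $\sum_{j<S(t)}d_j$. Its expected integral is at most $\sum_jd_j$, which proves (7).

*(b)* The upper bound is Fano's inequality. For the lower bound, concatenate independent copies of the waveform. The states at the block boundaries form an irreducible finite Markov chain. The information density is the sum of the block information densities, each conditioned on the initial state of its block. By the ergodic theorem, its average per block converges to a weighted average of $\mathcal I_T$ over initial states. Feinstein's lemma [16] makes every smaller rate achievable.

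*(c)* The inequality $C_D\le C^*$ follows from (7) and (b). Now use i.i.d. symbols in $\{\rho,1\}$ with mean $x$, on slots of length $\Delta$. By (11), $|\hat\lambda(t)-x|\le e^\Delta-1$ unless an arrival has occurred in the current slot. That event has probability at most $\Delta$. The forward equations for $S$ thus agree, up to $O(\Delta)$, with those for constant intensity $x$. Use equality in (6) and part (b), and let $\Delta\to0$ and then $T\to\infty$. This gives $C_D\ge R(x,\dots,x)$. ∎

## Appendix B: Proof of Theorem 1, upper bound

We cut the state space into blocks, compare the optimal policy with a non-decreasing one, and then compare that policy with constant ones.

*Step 1: constant policies.* For any $x>0$, let $a(x)$ be the steady-state mean of $A_S$ at constant intensity $x$. We use the fact that reweighting a distribution by a non-decreasing function cannot increase the mean of a non-increasing function. It shows that $a$ is non-increasing.

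For $0<\tau\le L$ we have $a(\rho e^\tau)I(\rho e^\tau)\le C_{\rm iid}$, and
$$I(\rho e^\tau)=\rho\int_0^\tau e^v(L-v)\,dv\ge\rho\tau\Big(L-\frac\tau2\Big),\qquad \frac1{\tau(L-\tau/2)}\le\frac1{L\tau}+\frac1{L^2}.$$
Using monotonicity of $a$ for $\tau>L$, we obtain
$$a(\rho e^\tau)\le\frac{C_{\rm iid}}{\rho L}\Big(\frac1\tau+\frac2L\Big)\qquad\text{for all }\tau>0. \tag{12}$$

*Step 2: blocks.* Let $0=k_1<\dots<k_K$ be the indices $k<N$ such that $d_k<d_i$ for all $i<k$. Put $k_{K+1}=N$. Block $j$ consists of the $n_j=k_{j+1}-k_j$ states $k_j\le s<k_{j+1}$, and on it $d_s\ge d_{k_j}$. Define
$$u_j=u(y_{k_j}),\qquad c_j=\rho e^{u_j}J(y_{k_j}),\qquad \tau_j=\min_{i\ge j}\frac{u_i}{n_i}.$$
Both $u_j$ and $\tau_j$ are non-decreasing in $j$. Also $u_K\le1+L$, and $c_j\le\gamma\rho Lu_j$ by (8).

For $s$ in block $j$, set
$$\xi_s=\rho e^{\tau_j},\qquad v_s=e^{(k_{j+1}-1-s)\tau_j}d_s.$$
The intensities $\xi_s$ only define a comparison chain, so they may exceed 1. Note that $v_s=d_s$ at the last state of each block. We claim that
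$$A_s(c_j-\xi_sv_s)+\mu_sv_{s-1}\ge C^*\qquad\text{for }s\text{ in block }j. \tag{13}$$

Write $k=k_j$ and $z=\rho e^{u_j}\ge y_k$. Since $H(d_k)\ge H(d_0)>0$,
$$c_j=zd_k+\frac z{y_k}H(d_k)\ge H(d_k)+zd_k. \tag{14}$$
If $s=k$, then $\xi_kv_k=\rho e^{n_j\tau_j}d_k\le zd_k$ and $\mu_kv_{k-1}=\mu_kd_{k-1}$. So (13) follows from (5) and (14).

If $s>k$, let $\theta=e^{(k_{j+1}-s)\tau_j}\in[1,z/\rho]$. Then $\xi_sv_s=\rho\theta d_s$ and $v_{s-1}=\theta d_{s-1}$. By (5), the left side of (13) equals
$$C^*+A_s\big[c_j-\theta\,(H(d_s)+\rho d_s)\big]+(\theta-1)C^*.$$
The function $H(d)+\rho d=\max_x\{I(x)-(x-\rho)d\}$ is non-increasing, and $d_s\ge d_k$. Moreover, $C^*\ge A_kH(d_k)\ge A_sH(d_k)$. The last display is therefore at least
$$C^*+A_s\big[c_j-H(d_k)-\theta\rho d_k\big],$$
which is at least $C^*$ by (14). This proves (13).

In state $N$ we have $\mu_Nv_{N-1}=C^*$. Averaging under $\pi^{\boldsymbol\xi}$ and using (4) gives
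$$C^*\le\sum_jc_jp_j\le\gamma\rho L\sum_ju_jp_j,\qquad p_j=\sum_{s\in\text{block }j}\pi_s^{\boldsymbol\xi}A_s. \tag{15}$$

*Step 3: summation.* Let $P_j=\sum_{i\ge j}p_i$. Since $\xi_s\ge\rho e^{\tau_j}$ for $s\ge k_j$, the reweighting fact gives
$$P_j\le\mathbb E_{\boldsymbol\xi}[A_S\mid S\ge k_j]\le\mathbb E_{\rho e^{\tau_j}}[A_S\mid S\ge k_j]\le a(\rho e^{\tau_j}),$$
where the expectations are in steady state. Also $1/\tau_j\le\sum_{i\ge j}n_i/u_i$. Put $u_0=0$, sum (15) by parts and apply (12):
$$\frac{C^*}{\gamma\,C_{\rm iid}}\le\sum_j(u_j-u_{j-1})\Big(\sum_{i\ge j}\frac{n_i}{u_i}+\frac2L\Big)=\sum_in_i+\frac{2u_K}L\le N+2+\frac2L.\qquad∎$$

## Appendix C: Proof of Theorem 1, lower bound

Let $y$ attain the maximum in (8), and put $u=u(y)\le1+L$. We may assume $N>1+L$. Fix $c>0$ with $1/c>(u-1)e^u$, and consider the cable (9). Constants in $O(\cdot)$ depend only on $N$, $\rho$ and $c$.

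*With encoder CSI.* Use intensity $y$ in state 0 and $\rho$ elsewhere. Then $\pi_s/\pi_0=O(\varepsilon)$ for $0<s<N$, and $\pi_N/\pi_0=cy/\rho$. Hence
$$C^*\ge\frac{I(y)}{1+cy/\rho}-O(\varepsilon). \tag{16}$$

*Without encoder CSI.* Fix any waveform. Let $r=\lambda/\rho$, $p_s(t)=\mathbb P(S(t)=s)$ and $P=1-p_N$. Write $\langle\cdot\rangle$ for the time average over the codeword. Since $I(x)\le L(x-\rho)$, inequality (6) bounds $\mathcal I_T/T$ by the average of $\rho L\langle P(r-1)\rangle$ over the codewords. We bound this quantity uniformly in the waveform. We omit terms that vanish uniformly as $T\to\infty$ with $\varepsilon$ fixed.

Measure time in units of $\varepsilon/\rho$, which does not change time averages. In a state $s<N$, arrivals now have rate $\varepsilon r(t)$ and departures have rate $s$. State $N$ is left at rate $\beta=\varepsilon^N/(c(N-1)!)$. Thus
$$\dot P=\beta(1-P)-\varepsilon rp_{N-1}=O(\varepsilon). \tag{17}$$
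The quantity $M=\sum_{s<N}sp_s$ satisfies $M(0)=0$ and $\dot M\le\varepsilon/\rho+N\beta-M$. Hence $p_0\ge P-M\ge P-O(\varepsilon)$.

Let $z(t)=\int_0^te^{-(t-v)}r(v)\,dv$, so that $r=z+\dot z$ and $0\le z\le1/\rho$. Put $h=\varepsilon^{-1/2}$. For $t\ge h$, one way to be in state $N-1$ at time $t$ is to be empty at time $t-h$, receive exactly $N-1$ electrons, and lose none. Therefore
$$p_{N-1}(t)\ge p_0(t-h)\,e^{-\varepsilon h/\rho}\,\frac{\varepsilon^{N-1}}{(N-1)!}\Big(\int_{t-h}^te^{-(t-v)}r(v)\,dv\Big)^{N-1}.$$
The integral differs from $z(t)$ by at most $e^{-h}/\rho$. By (17), $p_0(t-h)\ge P(t)-O(\sqrt\varepsilon)$. It follows that
$$\varepsilon p_{N-1}\ge\beta c\,\big[Pz^{N-1}-O(\sqrt\varepsilon)\big].$$
Averaging (17) over time and dividing by $\beta$ gives
$$\langle1-P\rangle\ge c\,\langle Prz^{N-1}\rangle-O(\sqrt\varepsilon).$$
Integration by parts and (17) show that $\langle P\dot z\rangle$ and $\langle P\dot zz^{N-1}\rangle$ are $O(\varepsilon)$. Consequently,
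$$\langle P(1+cz^N)\rangle\le1+O(\sqrt\varepsilon),\qquad\langle P(r-1)\rangle=\langle P(z-1)\rangle+O(\varepsilon). \tag{18}$$

For $z>0$, the inequalities $z-1\le z\ln z$ and $\ln w\le u-1+e^{-u}w$, with $w=z^{N-1}$, give
$$(N-1)(z-1)\le(u-1)z+e^{-u}z^N.$$
Rearranging and using the choice of $c$,
$$(N-u)(z-1)\le u-1+e^{-u}z^N\le\frac{e^{-u}}c\,(1+cz^N).$$
Multiply by $P$ and average. By (18) and Proposition 2(b),
$$C_D\le\frac{\rho Le^{-u}}{c\,(N-u)}+O(\sqrt\varepsilon). \tag{19}$$

Letting $\varepsilon\to0$ in (16) and (19) yields
$$\sup\frac{C^*}{C_D}\ge\frac{(N-u)\,e^uI(y)}{L\,(\rho/c+y)}.$$
Finally, let $1/c$ decrease to $(u-1)e^u$. Either $u=1$ or $\rho e^u=y$, and in both cases $\rho/c+y\to uy$. The bound tends to $\gamma\,(N-u)\ge\gamma\,(N-1-L)$. ∎

## Appendix D: Proof of Theorem 2

Let $\Theta(x)=x\,\mathbb E_x[A_S]=\mathbb E_x[\mu_S]$ be the steady-state electron flow under the constant policy $x$. That policy has rate $\Theta(x)J(x)$. Since $A$ is non-increasing and $\mu$ is non-decreasing, for every $s<N$ we have
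$$\Theta(x)\ge xA_s\,\mathbb P_x(S\le s),\qquad\Theta(x)\ge\mu_{s+1}\,\mathbb P_x(S>s).$$
Hence
$$\Theta(x)\Big(\frac1{xA_s}+\frac1{\mu_{s+1}}\Big)\ge1.$$
Now let $\pi$ be the steady-state distribution of the optimal policy, and let $f_s=\pi_sA_sy_s=\pi_{s+1}\mu_{s+1}$. Taking $x=y_s$ above and multiplying by $f_s$ gives $f_s\le(\pi_s+\pi_{s+1})\Theta(y_s)$. Therefore
$$C^*=\sum_{s<N}f_sJ(y_s)\le\sum_{s<N}(\pi_s+\pi_{s+1})\,C_{\rm iid}=(2-\pi_0-\pi_N)\,C_{\rm iid}.\qquad∎$$

## Appendix E: Proof of Theorem 3

For the cables (10), $\kappa=O(e^{-n}/n)$. Thus $I(x)\le x\ln(1/x)$, the difference tends to zero uniformly, and $0\le J\le n+2\ln n$. We always let $T\to\infty$ before $n\to\infty$.

*Step 1: $C^*$ and $C_{\rm iid}$.* By (3),
$$R(x_0,x_1)=\pi_1\Big[\frac\alpha nJ(x_0)+eI(x_1)\Big]. \tag{20}$$
The two terms in brackets are at most $\alpha+o(1)$ and $1$, respectively. The policies $(e^{-n},1/e)$, $(e^{-n},e^{-n})$ and $(1/e,1/e)$ all have $\pi_1\to1$. Their rates tend to $\alpha+1$, $\alpha$ and $1$.

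For a constant policy $x$, the second term is uniformly $o(1)$ if $x\le1/n$, and the first is uniformly $o(1)$ if $x>1/n$. This proves both limits.

*Step 2: converse for $C_D$.* Fix a code, and extend its waveforms arbitrarily beyond $T$. In this step, $\langle\cdot\rangle$ denotes the average over time, message and channel. Let
$$\vartheta=\langle\mathbf 1\{S=1\}\lambda\rangle=\langle\mathbf 1\{S=1\}\hat\lambda\rangle.$$
By Jensen's inequality, state 1 contributes at most $e\vartheta\ln(1/\vartheta)$ per unit time to (6).

Let $\delta=\sqrt n\,e^{-n}$. Visits to state 0 begin at rate at most $\alpha/n$. The first $\delta$ time units of these visits therefore contribute at most $e^n\delta\alpha/n=o(1)$ per unit time. Since $I(\hat\lambda)\le(n+2\ln n)\hat\lambda$, the rest contributes at most $n+2\ln n$ times the rate of visits lasting longer than $\delta$.

Given the codeword, a visit beginning at time $t$ lasts longer than $\delta$ with probability
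$$e^{-\sqrt n\,w(t)}\le1-w(t)+e^{-\sqrt n},\qquad w(t)=\frac1\delta\int_t^{t+\delta}\lambda(v)\,dv.$$
The inequality follows from convexity on $[0,1]$.

Every jump enters or leaves state 1, so jumps occur at mean rate at most $2(e+\alpha/n)$. Shifting $\mathbf 1\{S=1\}$ by at most $\delta$ thus changes it on an expected fraction $O(\delta)$ of the time. Hence $\langle\mathbf 1\{S=1\}w\rangle\ge\vartheta-O(\delta)$. The long visits therefore have rate at most
$$\frac\alpha n\big\langle\mathbf 1\{S=1\}\,(1-w+e^{-\sqrt n})\big\rangle\le\frac\alpha n\,(1-\vartheta+o(1)).$$
All error terms are uniform over codes, so
$$C_D\le\max_{\vartheta\in[0,1]}\Big\{\alpha(1-\vartheta)+e\vartheta\ln\frac1\vartheta\Big\}+o(1)=\alpha+e^{-\alpha/e}+o(1). \tag{21}$$
The maximum is attained at $\vartheta=e^{-1-\alpha/e}$.

*Step 3: achievability.* Fix this $\vartheta$. Let $\lambda$ be the stationary Markov process that jumps from $\rho$ to $1$ at rate $n\vartheta$, and back at rate $n(1-\vartheta)$. Equality holds in (6). The pair $(\lambda,S)$ is an irreducible finite Markov chain, so the long-run frequencies below do not depend on the initial state.

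Write $\hat\lambda=\rho+(1-\rho)q$, where $q$ is the posterior probability that $\lambda=1$. By (11), $q$ is continuous at departures. Between arrivals it obeys the filtering equation [17]
$$\dot q=n(\vartheta-q)-(1-\rho)A_S\,q(1-q). \tag{22}$$

State 1 is left at a bounded rate, and visits to states 0 and 2 have mean length $O(1/n)$. So, for a fraction $1-o(1)$ of times $t$, the state equals 1 throughout $[t-n^{-1/2},t]$. At such times, (22) gives $|q-\vartheta|\le e^{-\sqrt n}+e/n$. State 1 thus contributes at least $e\vartheta\ln(1/\vartheta)-o(1)$.

The pair $(\lambda,S)$ equals $(\rho,1)$ for a fraction $1-\vartheta-o(1)$ of the time. Visits to state 0 that begin with $\lambda=\rho$ therefore occur at rate $(\alpha/n)(1-\vartheta-o(1))$. The pair leaves $(\rho,0)$ at rate $n\vartheta+n^{-2}$, so such a visit lasts longer than $n^{-2}$ with probability $1-o(1)$.

In state 0, put $B=(1-\rho)e^n$. Equation (22) becomes $\dot q=B(q-q_-)(q-q_+)$, with
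$$q_-\sim\vartheta ne^{-n},\qquad q_+-1\sim(1-\vartheta)ne^{-n}.$$
The ratio $(q-q_-)/(q_+-q)$ starts at absolute value $O(e^n)$ and decays exponentially at rate $B(q_+-q_-)\sim e^n$. After time $n^{-2}$ in state 0, we therefore have $\hat\lambda\sim\vartheta ne^{-n}$ and $J(\hat\lambda)=n-O(\ln n)$, uniformly in the earlier history.

The contribution of state 0 to (6) is the expected sum of $J(\hat\lambda)$ over the arrivals that end its visits. As $J\ge0$, this is at least $\alpha(1-\vartheta)-o(1)$ per unit time. Adding the two contributions and applying Proposition 2(b) matches (21). ∎

## Appendix F: Proof of Theorem 4

Let $b=C^*/(1+\sigma)$. Let $k$ be the largest $s<N$ with $A_sH(d_s)\ge b$; the state $s=0$ qualifies. Put $x=\kappa+b/A_k$. By Proposition 1, $\kappa<x\le y_k\le m$.

Set $v_s=0$ for $s<k$ and $v_s=d_s/\sigma$ for $s\ge k$. By (4), it suffices to choose $x_s\in\{\rho,x\}$ so that
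$$A_s\big[I(x_s)-x_sv_s\big]+\mu_sv_{s-1}\ge b\qquad\text{for every }s. \tag{23}$$

For $s=N$, the left side is $C^*/\sigma\ge b$. For $s\le k$, choose $x_s=x$. Since $v_s\le d_k\le I'(x)$, equation (2) bounds the left side below by $A_s(x-\kappa)\ge b$.

For $k<s<N$, equation (5) shows that (23) is equivalent to
$$A_sG(x_s)\le b,\qquad G(w)=H(d_s)+wd_s-\sigma I(w).$$
There are two cases.

**1)** Suppose $y_s\ge x$. Then $d_s\le I'(x)\le J(x)$, so $G(x)\le H(d_s)$. By the choice of $k$, we have $A_sH(d_s)<b$. We take $x_s=x$.

**2)** Otherwise, $y_s=\rho+t(x-\rho)$ for some $t\in[0,1)$. Define
$$F(w)=I(\rho+t(w-\rho))-\sigma tI(w).$$
Then $tG(x)+(1-t)G(\rho)=F(x)$. Concavity and the definition of $\sigma$ give
$$F(\kappa)\le tL(\kappa-\rho)-\sigma tI(\kappa)=0.$$
For $w\in[\kappa,x]$ we have $I'(w)\ge0$, and hence
$$F'(w)\le t\ln\frac w{\rho+t(w-\rho)}\le t\ln\frac1t\le1,$$
where $t\ln(1/t)$ is read as $0$ at $t=0$. Thus $F(x)\le x-\kappa=b/A_k\le b/A_s$. At least one of $x$ and $\rho$ is therefore a valid choice.

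This proves $C_1\ge b$.

For the limit, take the cables (10) with $\alpha=1$. They cover all sufficiently small $\rho$. By Step 1 of Appendix E, every policy of the form $(x,x)$, $(x,\rho)$ or $(\rho,x)$ has rate at most $1+o(1)$, while $C^*\to2$. Together with $\sigma\to1$, this proves the second claim. ∎

## Appendix G: Proof of Theorem 5

Suppose that $\mu_s=\mu_N(1-A_s)$ for all $s$. Choose $d$ with $H(d)=\mu_Nd$. Then $A_sH(d)+\mu_sd=H(d)$ for every $s$. By (4), every policy has rate at most $H(d)$, and the constant policy equal to the maximizer in $H(d)$ attains it. Hence $C_{\rm iid}=C_D=C^*$.

Now suppose that the relation fails. If the optimal policy were constant, then $y_s=y_0>\rho$ would give $d_s=d_0$ for all $s<N$. Equation (5) at $s=0$ and $s=N$ would give $H(d_0)=\mu_Nd_0=C^*$, and the remaining equations would give the relation. So $\eta=|y_k-y_{k-1}|>0$ for some $1\le k<N$. Choose $\delta>0$ with $e^\delta-1=\eta/4$.

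Fix a code and a time $t\ge1+\delta$. Condition on a history up to time $t-\delta$ that ends in state $k$. Let $\ell$ be the conditional mean of $\lambda(t)$. Consider two events on $(t-\delta,t]$:

- There is no jump, so that $S(t)=k$.
- There is one departure and no other jump, so that $S(t)=k-1$.

Each has conditional probability at least
$$p=\min\{1,\mu_k\delta\}\,e^{-(1+\max_s\mu_s)\delta}.$$
On either event, (11) multiplies the posterior weight of every codeword by a factor in $[e^{-\delta},1]$, before normalization. Hence $|\hat\lambda(t)-\ell|\le\eta/4$ on both. One of $y_k$ and $y_{k-1}$ is at distance at least $\eta/2$ from $\ell$. On the corresponding event,
$$|\hat\lambda(t)-y_{S(t)}|\ge\eta/4,\qquad A_{S(t)}\ge A_k.$$

All transition rates between neighboring states are bounded above and away from zero, whatever the codeword. So $\mathbb P(S(t-\delta)=k)\ge p'$ for some $p'>0$ that depends on neither $t$ nor the code. By (7) and Proposition 2(b),
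$$C_D\le C^*-\frac{A_k\,p\,p'\eta^2}{32}<C^*.\qquad∎$$

## References

[1] N. Michelusi and U. Mitra, "Capacity of electron-based communication over bacterial cables: the full-CSI case," arXiv:1501.03996.

[2] C. Pfeffer *et al.*, "Filamentous bacteria transport electrons over centimetre distances," *Nature*, vol. 491, 2012.

[3] N. Michelusi, S. Pirbadian, M. Y. El-Naggar, and U. Mitra, "A stochastic model for electron transfer in bacterial cables," arXiv:1410.1838.

[4] Yu. M. Kabanov, "The capacity of a channel of the Poisson type," *Theory Probab. Appl.*, vol. 23, 1978.

[5] A. D. Wyner, "Capacity and error exponent for the direct detection photon channel, Parts I and II," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[6] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[7] H. H. Permuter, H. Asnani, and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

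[8] X. Zhang, J. Chen, and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886.

[9] P. J. Thomas and A. W. Eckford, "Capacity of a simple intercellular signal transduction channel," arXiv:1411.1650.

[10] P. J. Thomas and A. W. Eckford, "Shannon capacity of signal transduction for multiple independent receptors," arXiv:1604.03508.

[11] A. W. Eckford and P. J. Thomas, "The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors," arXiv:1804.04533.

[12] O. Besbes, A. N. Elmachtoub, and Y. Sun, "Static pricing: universal guarantees for reusable resources," arXiv:1905.00731.

[13] A. N. Elmachtoub and J. Shi, "The power of static pricing for reusable resources," arXiv:2302.11723.

[14] J. Bergquist and A. N. Elmachtoub, "Static pricing guarantees for queueing systems," arXiv:2305.09168.

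[15] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[16] A. Feinstein, "A new basic theorem of information theory," *Trans. IRE Prof. Group Inf. Theory*, vol. 4, 1954.

[17] D. L. Snyder, "Filtering and detection for doubly stochastic Poisson processes," *IEEE Trans. Inf. Theory*, vol. 18, 1972.
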